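# Undecidability of maximum flows over time

Claude

*Autonomous unpublished manuscript*

### Networks with piecewise linear capacities, transit times 1 and √2, and no storage

**Abstract** In continuous time, maximum flows exist and obey a MaxFlow-MinCut Theorem for arbitrary real transit times. We show that their value cannot be determined exactly by a finite algorithm.

We construct one acyclic network, without storage at the nodes, in which every arc has transit time $1$ or $\sqrt2$ and a piecewise linear capacity with data in $\mathbb Q(\sqrt2)$. Given a time interval with rational endpoints, it is undecidable whether closing a certain fixed arc during this interval decreases the maximum flow value. For capacities of this kind the question becomes decidable if the transit times are rational, or if every intermediate node has a positive constant storage capacity throughout the time horizon. We also deduce that feasibility of multicommodity flows over time without storage is undecidable for time-independent data in $\mathbb Q(\sqrt2)$.

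**Keywords** Network Flows · Flows Over Time · MaxFlow-MinCut · Undecidability

## 1 Introduction

A *flow over time* moves through a network whose arcs take time to traverse. Ford and Fulkerson [6] introduced the maximum flow problem in this setting and solved it for constant capacities. If capacities vary but time is discrete, the problem is still a finite one, since it can be solved in a time-expanded network.

In continuous time there need not be a finite time expansion. The duality theory nevertheless survives. Anderson, Nash, and Philpott [1] prove a MaxFlow-MinCut Theorem for zero transit times, and Philpott [14] admits arbitrary transit times. Koch, Nasrabadi, and Skutella [10] prove the theorem for *Borel flows*, whose capacities are finite measures; see also Lovász [11] for flows on general measurable spaces. The proof in [10] rests on a reachability procedure that may run forever. Its authors ask under which circumstances it leads to a finite algorithm for maximum flows, and they name capacities of pathological structure as an obstacle.

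The structure theory for time-varying networks with delays usually assumes rational transit times. Under this assumption and for piecewise analytic data, Pullan [15] obtains piecewise analytic optimal flows, and Koch and Nasrabadi [9] obtain optimality conditions and strong duality. The lower bounds that we know of concern efficiency. Bläsius, Feilhauer, and Westenfelder [2] show that time-dependent capacities make the maximum flow problem weakly NP-hard and can force exponentially many breakpoints. Hall, Hippler, and Skutella [7] prove NP-hardness for several commodities.

**Contribution of the paper.** We show that no finite algorithm exists, even for very tame capacities. Theorem 2 provides a fixed acyclic network without storage, with transit times $1$ and $\sqrt2$ and piecewise linear capacities over $\mathbb Q(\sqrt2)$. In this network, deciding whether one arc can be closed during a given interval without loss of flow is equivalent to the complement of the halting problem. Thus no algorithm can output the maximum flow value in a form that permits exact comparison with a given number.

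The problem is an ordinary single-commodity linear program, with no integrality constraints and no congestion effects. Both the irrational transit time and the ban on storage matter (Theorem 3). For several commodities without storage, constant capacities suffice for undecidability (Corollary 1). For one commodity, the case of piecewise *constant* capacities remains open.

The proof has three steps. First, irrational transit times let a network force its flow to solve a system of difference equations. Second, we construct self-similar solutions whose values can be prescribed along the walks of any finite control graph. Third, we prescribe them so that a solution becomes negative exactly if a counter machine halts.

Several ingredients come from other areas. The difference equations are cohomological equations over an interval exchange map, for which we refer to Marmi, Moussa, and Yoccoz [12]. The use of two permutations and of eigenvectors of their incidence graph follows Thurston's construction of pseudo-Anosov maps [17]. Integration of self-similar objects is used in the spectral theory of such maps by Faure, Gouëzel, and Lanneau [5]. Simulating counters by multiplications is due to Minsky [13] and Conway [3]. Dube [4] and Jolivet and Kari [8] prove undecidability results for self-affine sets. They can choose the affine maps freely, whereas our functions have to be generated by constant delays and flow conservation alone. All that we need from the dynamical theory is proved below, except for the ergodicity of irrational rotations.

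**Outline.** Section 2 fixes the model. Sections 3 and 4 treat the difference equations and their self-similar solutions. Section 5 shows how to prescribe these solutions, and Section 6 simulates a counter machine. Section 7 contains the main results and Section 8 some open questions. Two technical lemmas are proved in Appendix A.

## 2 Flows and cuts over time

Let $K:=\mathbb Q(\sqrt2)$ and $\nu:=\sqrt2-1$. We call a function on $\mathbb R$ *piecewise linear* if it has finitely many breakpoints, all in $K$, is affine with coefficients in $K$ between them, and vanishes outside a bounded interval. Jumps are allowed.

A *network* is a directed graph $G=(V,E)$ with a source $s$ that has no incoming arcs and a sink $t$ that has no outgoing arcs. Each arc $e$ has a transit time $\tau_e\in K_{\ge0}$ and a piecewise linear capacity $u_e\ge0$. A *flow* consists of measurable rates $0\le x_e\le u_e$ with

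$$\sum_{e\in\delta^-(v)}x_e(\theta-\tau_e)=\sum_{e\in\delta^+(v)}x_e(\theta)\qquad\text{for all }v\ne s,t\text{ and almost all }\theta .$$

Its *value* is $\sum_{e\in\delta^+(s)}\int x_e$. This is the model of [10] with capacity measures $u_e\,d\theta$ and storage capacities zero. *Closing* an arc during an interval means setting its capacity to zero there.

A *cut* is a family of Borel sets $S_v\subseteq\mathbb R$ with $S_s=\mathbb R$ and $S_t=\emptyset$. Its capacity is

$$\operatorname{cap}(S):=\sum_{e=(v,w)\in E}\ \int_{S_v\setminus(S_w-\tau_e)}u_e(\theta)\,d\theta .\tag{1}$$

Only in Theorem 3 do we allow an intermediate node $v$ to store up to $U_v>0$ units during a time interval $[0,T)$. In that case $S_v\cap[0,T]$ must be a countable union of intervals. Each of its maximal intervals that does not contain $T$ adds $U_v$ to (1).

**Theorem 1 ([10, Theorem 3 and Lemma 2])** *With or without storage, a maximum flow and a minimum cut exist, and the value of the former equals the capacity of the latter.*

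The following example shows how an irrational transit time can determine a flow.

*Example 1* The arcs $(s,v)$, $(v,v')$, and $(v,w)$ have capacity $1$ on $[0,1)$ and transit times $0$, $0$, and $1$. Two arcs lead from $v'$ to $w$. One has transit time $1-\nu$ and capacity $1$ on $[\nu,1)$. The other has transit time $2-\nu$ and capacity $1$ on $[0,\nu)$. The arc $(w,t)$ has transit time $0$, capacity $1-\nu$ on $[1,2-\nu)$, and capacity $2-\nu$ on $[2-\nu,2)$.

A flow of value $1$ saturates $(s,v)$ and $(w,t)$. If $x$ is its rate on $(v,w)$, conservation at $w$ at time $1+\theta$ reads

$$x(\theta)+1-x(\{\theta+\nu\})=\theta+1-\{\theta+\nu\},$$

where braces denote the fractional part. So $x(\theta)-\theta$ is invariant under an irrational rotation and hence constant almost everywhere. Since $0\le x\le1$, the constant is zero. The unique maximum flow thus has rate $\theta$ on $(v,w)$ and rate $1-\theta$ on $(v,v')$.

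## 3 Networks with a forced flow

We now run many copies of Example 1 side by side and let them exchange their flows. For odd $m\ge1$ the number $\nu^{-m}-\nu^m=(1+\sqrt2)^m+(1-\sqrt2)^m$ is a positive even integer. Put

$$\alpha:=\nu^m,\qquad D:=\alpha^{-1}-\alpha,\qquad\text{so that}\quad 1=D\alpha+\alpha^2 .$$

A *frame* consists of such an $\alpha$, a finite set $X$, and two permutations $\sigma_0,\sigma_1$ of $X$ with $\sigma_0^D=\sigma_1^D=\mathrm{id}$. Indices of $\sigma$ are read modulo $2$.

A *family* $\varphi$ consists of functions $\varphi_{j,x}$ on $[0,\alpha^j)$, for $j\in\{0,1\}$ and $x\in X$. We extend them by zero and set

$$\Delta_x\varphi(\theta):=\varphi_{0,x}(\theta)+\varphi_{1,\sigma_1x}(\theta-1)-\varphi_{1,x}(\theta)-\varphi_{0,\sigma_0x}(\theta-\alpha).$$

For each $\theta\in[0,1+\alpha)$, exactly one of the first two terms and exactly one of the last two is evaluated inside its domain.

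The family is *forcible* if every $\varphi_{j,x}$ is Lipschitz on its domain and vanishes at $0$, and every $\Delta_x\varphi$ is piecewise linear. Fix an element $x_0\in X$. A function $f$ on $[0,1)$ is *forcible* if $f=\varphi_{0,x_0}+c$ for a forcible family $\varphi$ and some $c\in K$. The forcible functions form a vector space over $K$.

**Lemma 1** *For every forcible function $f$ there are an acyclic network with transit times in $\{1,\sqrt2\}$ and maximum flow value $d\in K$, an arc $e^*$, and an integer $\pi$ with the following property. For every interval $J\subseteq[0,1)$ of positive length, closing $e^*$ during $J+\pi$ preserves the maximum flow value if and only if $f\ge0$ on $J$.*

*Proof* Let $f=\varphi_{0,x_0}+c$, and let the integer $M$ exceed $|c|$ and all Lipschitz constants of $\varphi$. We first use the transit times $0$, $1$, and $\alpha$. There are nodes $v_{j,x}$ and $w_x$, and the following arcs for all $j$ and $x$.

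- An arc $(s,v_{j,x})$ with transit time $0$ and capacity $2M$ on $[0,\alpha^j)$.
- *Plus arcs* $(v_{0,x},w_x)$ and $(v_{1,\sigma_1x},w_x)$ with transit times $0$ and $1$.
- *Minus arcs* $(v_{1,x},w_x)$ and $(v_{0,\sigma_0x},w_x)$ with transit times $0$ and $\alpha$.
- An arc $(w_x,t)$ with transit time $0$ and capacity $2M+\Delta_x\varphi$ on $[0,1+\alpha)$.

One plus arc and one minus arc leave $v_{j,x}$. Both get capacity $M+M\theta$ on $[0,\alpha^j)$. Let $d:=2M|X|(1+\alpha)$ be the total capacity of the source arcs.

A flow of value $d$ has rates $M\pm\psi_{j,x}$ on the two arcs leaving $v_{j,x}$, where $|\psi_{j,x}(\theta)|\le M\theta$. It enters $w_x$ at rate $2M+\Delta_x\psi$. The choice $\psi=\varphi$ is feasible, so $d$ is the maximum value.

We claim that this is the only choice. Feasibility gives $\Delta_x\psi\le\Delta_x\varphi$. Both sides yield zero when integrated and summed over $x$. Hence $\chi:=\psi-\varphi$ satisfies $\Delta_x\chi=0$ almost everywhere. Define

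$$z(\theta):=\max_x|\chi_{0,x}(\theta)|\ \text{ on }[0,1),\qquad z(\theta):=\max_x|\chi_{1,x}(\theta-1)|\ \text{ on }[1,1+\alpha).$$

Then $z(\theta)=z(\theta+1)$ for almost all $\theta<\alpha$, and $z(\theta)=z(\theta-\alpha)$ for almost all $\theta\ge\alpha$. So $z$ is invariant under an irrational rotation of $\mathbb R/(1+\alpha)\mathbb Z$ and is constant almost everywhere. Since $z(\theta)\le2M\theta$ on $[0,1)$, the constant is zero.

Next, let the minus arc of $v_{0,x_0}$ start at a new node. Join $v_{0,x_0}$ to this node by two arcs with transit time $0$ and capacities $M+c$ and $2M$ on $[0,1)$. The second one is $e^*$. After $e^*$ is closed during $J$, the value $d$ is attainable exactly if $M-\varphi_{0,x_0}\le M+c$ almost everywhere on $J$. By continuity, this means $f\ge0$ on $J$.

It remains to adjust the transit times. We have $\alpha=p\sqrt2-q$ with positive integers $p,q$. As the graph is acyclic, there are integers $\pi(v)\ge0$ with $\pi(w)-\pi(v)>q$ for every arc $(v,w)$. Add $\pi(w)-\pi(v)$ to the transit time of this arc and delay its capacity by $\pi(v)$. This only resets the clock at each node. Every transit time is now a nonempty sum of terms $1$ and $\sqrt2$. Subdivide the arcs accordingly, shifting the capacities along each resulting path. The first arc of the path replacing $e^*$ takes over its role, with $\pi:=\pi(v_{0,x_0})$. □

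## 4 Self-similar solutions

The identity $1=D\alpha+\alpha^2$ cuts $[0,1)$ into $D$ *slots* of length $\alpha$ and a remainder of length $\alpha^2$. We obtain forcible families by repeating this subdivision.

Let $\rho<1$ be an odd power of $\nu$, and put $\kappa:=\rho^{-1}-\rho$. A *weighting with ratio $\rho$* is a pair of functions $h_0,h_1:X\to\mathbb Z$ such that $h_j$ is constant on the cycles of $\sigma_j$ and the partial sums

$$S_{j,x}(i):=\sum_{l=0}^{i-1}h_{j+1}(\sigma_j^lx)\qquad\text{satisfy}\qquad S_{j,x}(D)=\kappa\,h_j(x).\tag{2}$$

The index $j$ of $h$, $S$, and the functions $F$ below is read modulo $2$. By the contraction principle, there are unique bounded Borel functions $F_{j,x}$ on $[0,1)$ with

$$F_{j,x}(\alpha z)=\begin{cases}\rho S_{j,x}(i)+\rho F_{j+1,\sigma_j^ix}(z-i)&\text{if } i\le z<i+1,\ 0\le i<D,\\[2pt] \rho S_{j,x}(D)+\rho^2F_{j,x}\big((z-D)/\alpha\big)&\text{if } D\le z<D+\alpha .\end{cases}\tag{3}$$

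Integrating (3) gives a contractive linear system over $K$ for the means $\bar F_{j,x}:=\int_0^1F_{j,x}$. Hence these means lie in $K$. For all $j\ge0$ and $\theta\in[0,\alpha^j)$ define

$$W_{j,x}(\theta):=\rho^jF_{j,x}(\theta/\alpha^j),\qquad \varphi_{j,x}(\theta):=\int_0^\theta W_{j,x}.$$

**Lemma 2** *The functions $\varphi_{0,x}$ and $\varphi_{1,x}$ form a forcible family.*

*Proof* Give $W_{j,x}$ the *weight* $\rho^jh_j(x)$. For two weighted functions $W,W'$ on intervals starting at $0$, let $WW'$ be the function that first follows $W$ and then follows $W'$ raised by the weight of $W$. Its weight is the sum of the two weights. This concatenation is associative. By (2), (3), and $\rho\kappa+\rho^2=1$,

$$W_{j,x}=P_j\,W_{j+2,x},\qquad\text{where } P_j:=W_{j+1,x}\,W_{j+1,\sigma_jx}\cdots W_{j+1,\sigma_j^{D-1}x}.$$

Fix $x$ and put $A_j:=W_{j,x}W_{j+1,\sigma_{j+1}x}$ and $B_j:=W_{j+1,x}W_{j,\sigma_jx}$. Expand the factor of level $j$ in each of them. Using $\sigma_j^Dx=x$, we get

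$$A_j=P_jB_{j+1},\qquad B_j=P_jA_{j+1}.$$

By induction, $A_0$ and $B_0$ agree outside a final interval of length $\alpha^j+\alpha^{j+1}$, for every $j$. So they agree on all of $[0,1+\alpha)$. Integrating $A_0=B_0$ from $0$ to $\theta<1+\alpha$ gives

$$\Delta_x\varphi(\theta)=\mathbf 1_{\theta\ge\alpha}\big(\rho\alpha\bar F_{1,x}+\rho h_1(x)(\theta-\alpha)\big)-\mathbf 1_{\theta\ge1}\big(\bar F_{0,x}+h_0(x)(\theta-1)\big).$$

This is piecewise linear. Each $\varphi_{j,x}$ is Lipschitz because $W_{j,x}$ is bounded. □

## 5 Prescribing values along walks

A *control graph* is a finite directed bipartite graph $H$ with vertex colors $0$ and $1$. We call its edges *moves*. Every vertex has one outgoing *idle* move and at most one further outgoing move, called *firing*. Fix a move $\omega_0$ whose head has color $0$. All walks $\omega_0\omega_1\omega_2\cdots$ start with this move, so the head of $\omega_j$ has color $j\bmod2$.

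Let $\Gamma\subset(0,1)$ be a finite set of quotients of odd integers, with smallest element $\gamma_0$. Let $m$ be a large odd multiple of their denominators. Then $\rho=\alpha^\gamma$ is an odd power of $\nu$ for every $\gamma\in\Gamma$. Put $R:=\lfloor D/8\rfloor$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$, with constants depending only on $H$ and $\Gamma$. For each of the ratios $\rho$,

$$\rho\to0,\qquad\alpha=o(\rho),\qquad\kappa=o(D),\qquad\rho R\to\infty,\qquad\alpha R\to1/8 .$$

All statements below hold once $m$ is large enough.

**The intervals.** Let $p(\omega):=2R$ for idle moves and $p(\omega):=5R$ for firing moves. Number the moves entering each vertex by $0,1,2,\dots$, and let $p'(\omega)=O(1)$ be the number of $\omega$. For a walk define

$$\xi_0:=0,\qquad\xi_j:=\xi_{j-1}+\big(p(\omega_j)-p'(\omega_{j-1})\big)\alpha^j,\qquad I(\omega_0\cdots\omega_n):=[\xi_n,\xi_n+\alpha^n).$$

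The intervals of the one-step extensions of a walk are disjoint and satisfy

$$I(\omega_0\cdots\omega_{n+1})\subset\big(\xi_n+\tfrac15\alpha^n,\ \xi_n+\tfrac23\alpha^n\big).\tag{4}$$

So every $\theta\in[0,1)$ has a unique maximal walk whose intervals contain it, called the *walk of $\theta$*. It may be finite or infinite. Every infinite walk is the walk of exactly one point.

**The frame.** Each vertex $v$ of color $j$ gets a cycle $C_v$ of $\sigma_j$, with positions $0,\dots,D-1$ in cyclic order. Each move $\omega$ is an element of $X$. It occupies position $p(\omega)$ in the cycle of its tail and position $p'(\omega)$ in the cycle of its head. We take $x_0:=\omega_0$.

For every move $\omega$ and every $\gamma\in\Gamma$ we add two gadgets, a *dip* and a *tilt*. Number the gadgets of $\omega$ by $k=1,\dots,2|\Gamma|$, starting with the dip for $\gamma_0$. Let $v$ be the tail of $\omega$, let $j$ be its color, and let $p=p(\omega)$. Gadget $k$ has four *attached* elements, which occupy the positions

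$$p-R-k,\qquad p-k,\qquad p+k,\qquad p+R+k$$

of $C_v$. Their signs are $(-,+,+,-)$ for a dip and $(+,+,-,-)$ for a tilt. All positions used so far are distinct, and the moves entering $v$ come first.

The gadget further consists of two cycles $P^+,P^-$ of $\sigma_{j+1}$ and two cycles $Q^+,Q^-$ of $\sigma_j$, all of length $D$. Let $\rho=\alpha^\gamma$ and $\kappa=\rho^{-1}-\rho$, and recall that $D$ and $\kappa$ are even. For $\varepsilon=\pm$, the cycle $P^\varepsilon$ shares $(D-2+\kappa)/2$ *like* elements with $Q^\varepsilon$ and $(D-2-\kappa)/2$ *unlike* elements with $Q^{-\varepsilon}$.

This leaves two *outer* elements in each of the four cycles. Those of $P^\varepsilon$ are the two attached elements of sign $\varepsilon$. Each outer element of $Q^+$ is paired with one of $Q^-$ in a 2-cycle of $\sigma_{j+1}$. Each of the four cycles is ordered as follows:

1. the two outer elements;
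2. $\kappa/2$ like elements;
3. $(D-2-\kappa)/2$ pairs of a like element followed by an unlike one;
4. $\kappa/2$ like elements.

Finally, fill every free position of a cycle $C_v$ with a new element that is fixed by the other permutation. All cycles have length $1$, $2$, or $D$, so we have a frame.

Each gadget defines a weighting with ratio $\rho$. It assigns $\varepsilon1$ to the cycles $P^\varepsilon$ and $Q^\varepsilon$ and $0$ to all other cycles. Indeed, the sum in (2) equals $\varepsilon\kappa$ along $P^\varepsilon$ and $Q^\varepsilon$. Its terms cancel along $C_v$ and along the two 2-cycles, and they all vanish along every other cycle.

**Lemma 3** *The functions of a gadget satisfy $|F_{j,x}|\le2$, and $|F_{j,x}|\le4\rho$ if $h_j(x)=0$. If $y$ is an attached element of sign $+$ in a cycle $C_v$ of $\sigma_j$, then $-2\rho\le F_{j+1,y}\le1+2\rho$. Moreover, $F_{j+1,y}=\frac12+O(\rho)$ outside a set of measure $O(\alpha/\rho)$.*

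*Proof* The chosen order gives $|S_{j,x}|\le\kappa+1$ for all $j,x$, and $|S_{j,x}|\le2$ if $h_j(x)=0$. Since $\rho\kappa<1$, (3) yields $\sup|F|\le(1+\rho)/(1-\rho)\le2$. Hence $F_{j,x}(\alpha z)$ is within $2\rho$ of $\rho S_{j,x}(\lfloor z\rfloor)$, which gives the second bound.

The partial sums starting at $y$ lie in $[0,\kappa]$. All but $O(\kappa)$ of them equal $\kappa/2$ or $\kappa/2+1$. As $\rho\kappa=1-\rho^2$, the remaining claims follow. □

**Lemma 4** *Let $\gamma\in\Gamma$ and $\rho=\alpha^\gamma$, and let $a,c$ be arbitrary functions from the moves to $K$. There are a forcible function $f$ and a constant $C$ such that, for every walk $\omega_0\cdots\omega_n$ and every $\theta\in I(\omega_0\cdots\omega_n)$,*

$$\Big|f(\theta)-\sum_{j=1}^n\rho^j\big(a(\omega_j)(\theta-\xi_j)+c(\omega_j)\alpha^j\big)\Big|\le C(\rho\alpha)^n .$$

*Proof* The pairs $(a,c)$ for which this holds form a vector space over $K$. We compute the pair produced by a single gadget with ratio $\rho$.

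Let $v$ be a vertex of color $j$, and let $y_l$ be the element at position $l$ of $C_v$. Let $S_v(l)$ be the sum of the signs that this gadget attaches to $C_v$ before position $l$. Put

$$B_v(l):=\sum_{i<l}\big(S_v(i)+\bar F_{j+1,y_i}\big).$$

For a move $\omega$ from $v$ to $v'$, define

$$a(\omega):=S_v(p(\omega)),\qquad b(\omega):=B_v(p(\omega)),\qquad b'(\omega):=B_{v'}(p'(\omega)).$$

The moves entering a vertex precede all attached elements. So the partial sums (2) that start at such a move are given by $S_v$. Integrating (3), we obtain for $\theta\in I(\omega_0\cdots\omega_j)$

$$\varphi_{j-1,\omega_{j-1}}(\theta-\xi_{j-1})=(\rho\alpha)^j\big(b(\omega_j)-b'(\omega_{j-1})\big)+\rho^ja(\omega_j)(\theta-\xi_j)+\varphi_{j,\omega_j}(\theta-\xi_j).$$

Put $c:=b-\rho\alpha b'$ and $f:=\varphi_{0,\omega_0}+\rho\alpha\,b'(\omega_0)$. This function is forcible by Lemma 2. Summing over $j$ gives

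$$f(\theta)=\sum_{j=1}^n\rho^j\big(a(\omega_j)(\theta-\xi_j)+c(\omega_j)\alpha^j\big)+(\rho\alpha)^{n+1}b'(\omega_n)+\varphi_{n,\omega_n}(\theta-\xi_n).\tag{5}$$

The last term has absolute value at most $2(\rho\alpha)^n$. So the pair $(a,c)$ belongs to our vector space.

Suppose that the gadget is the dip of $\omega$. In the cycle of the tail of $\omega$, the sum $S_v$ is $-1$ on $R$ positions before $\omega$, is $+1$ on $R$ positions after it, and is $0$ elsewhere. In particular, $a=0$. By Lemma 3, the means in $B_v$ are $O(\rho)$, except for four that are $O(1)$. Therefore $b'=O(1)$ and

$$c=-R\big(\mathbf 1_\omega+O(\rho)\big),\tag{6}$$

where $\mathbf 1_\omega$ is the indicator of $\omega$. For small $\rho$ these vectors form a basis, so the dips produce all pairs $(0,c)$. The tilt of $\omega$ has $a=2\cdot\mathbf 1_\omega$. Together, dips and tilts produce all pairs. □

Lemma 4 determines $f$ only at points with an infinite walk. At all other points we use a penalty, which is constructed in Appendix A.

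**Lemma 5** *There is a forcible function $\Pi$ such that $\Pi(\theta)=0$ if the walk of $\theta$ is infinite, and $\Pi(\theta)\ge\alpha^{(1+\gamma_0)n}$ if the walk of $\theta$ is $\omega_0\cdots\omega_n$.*

## 6 Simulating a counter machine

A *scaling machine* has finitely many states, including a start state $q_0$ and a halting state $q_h$. It also has an even modulus $N$ and a partial transition map $(q,r)\mapsto(q',\mu)$, where $r\in\mathbb Z/N\mathbb Z$, $q\ne q_h$, and $q'\ne q_0$. The multiplier $\mu\in(1,\frac32)$ is a quotient of odd integers, and $\mu j$ must be an integer whenever $j\equiv r\pmod N$. For such a positive integer $j$, the configuration $(q,j)$ is followed by $(q',\mu j)$.

An *input* is a positive integer $j$ for which a transition from $(q_0,j)$ is defined. The machine *halts* on it if it reaches $q_h$. The next lemma is a variant of the encodings in [3, 13]; its proof is in Appendix A.

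**Lemma 6** *There is a scaling machine whose set of halting inputs is $\Sigma_1$-complete.*

Fix such a machine. Its control graph $H$ has the vertices $(q,r)$, colored by the parity of $r$. An idle move leads from $(q,r-1)$ to $(q,r)$. Each transition $(q,r)\mapsto(q',\mu)$ gives a firing move from $(q,r-1)$ to $(q',r)$. Let $\omega_0$ be the idle move into $(q_0,0)$. A firing move at index $j$ of a walk then uses the transition for the residue of $j$.

Let $\Gamma$ consist of $\gamma_0=\frac13$ and of the numbers $\frac\mu3$ and $\frac{4\mu}3-1$ for all multipliers $\mu$. These are quotients of odd integers in $[\frac13,1)$. Fix $m$ large enough for Section 5 and such that $\rho:=\alpha^{1/3}\le\frac18$. Put $\lambda:=\rho\alpha$.

A walk that fires at the indices $j_1<j_2<\cdots$ claims that these are the successive register values of the machine. The control graph checks states and residues, but it cannot check that $j_{i+1}=\mu j_i$. We do this with the lines

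$$L_k(u):=\rho^k(u-R\alpha^k),\qquad k\in\mathbb N,$$

each of which lies above all others at its own scale.

**Lemma 7** *(i) If $2R\alpha^j\le u\le4R\alpha^j$ and $k\ne j$, then $L_j(u)-L_k(u)\ge R\lambda^j/2$. (ii) If $u\le\alpha^n$, then $L_k(u)\le\lambda^n$ for all $k$.*

*Proof* In (i) we have $L_j(u)\ge R\lambda^j$. If $k<j$, then $L_k(u)\le0$. If $k>j$, then $L_k(u)\le\rho^{j+1}\cdot4R\alpha^j\le R\lambda^j/2$. In (ii), $L_k(u)\le0$ for $k\le n$, and $L_k(u)\le\rho^k\alpha^n\le\lambda^n$ for $k>n$. □

For an input $j_1$, consider the walk that idles at the indices $1,\dots,j_1-1$ and fires at index $j_1$. Let $I_{j_1}=[\xi,\xi+\alpha^{j_1})$ be its interval.

**Lemma 8** *There is a forcible function $f$ with the following property for every input $j_1$. If the machine does not halt on $j_1$, then $f\ge0$ on $I_{j_1}$. If it halts, then $f$ is negative at some point of $(\xi+\frac15\alpha^{j_1},\xi+\frac23\alpha^{j_1})$.*

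*Proof* Given a walk, let $\eta_j$ be the point whose walk is $\omega_0\cdots\omega_j$ followed by idle moves forever. The number $(\eta_j-\xi_j)/\alpha^j$ depends only on $\omega_j$. It is a power series in $\alpha$ with eventually periodic integer coefficients, so it lies in $K$.

If $\omega_j$ is idle, then $\eta_j=\eta_{j-1}$. If $\omega_j$ fires, then $\eta_{j-1}$ lies in the interval of the idle alternative, which starts at $\xi_j-3R\alpha^j$. In that case $(\eta_{j-1}-\xi_j)/\alpha^j$ also lies in $K$ and depends only on $\omega_j$, and

$$2R\alpha^j\le\theta-\eta_{j-1}\le4R\alpha^j\qquad\text{for }\theta\in I(\omega_0\cdots\omega_j).\tag{7}$$

*Definition of $f$.* For an idle move $\omega_j$ put $T_j:=0$. For a firing move from state $q$ to state $q'$ with multiplier $\mu$, put $T_j:=T_j^+-T_j^-$, where

$$T_j^+:=\begin{cases}0&\text{if }q=q_0,\\ L_j(\theta-\eta_{j-1})&\text{otherwise,}\end{cases}\qquad T_j^-:=\begin{cases}R\lambda^j/2&\text{if }q'=q_h,\\ L_{\mu j}(\theta-\eta_j)&\text{otherwise.}\end{cases}$$

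We have

$$L_{\mu j}(\theta-\eta_j)=\alpha^{(\mu/3)j}(\theta-\eta_j)-R\,\alpha^{(4\mu/3-1)j}\alpha^j .$$

Thus $T_j$ is a sum of terms of the form in Lemma 4, with exponents in $\Gamma$ and coefficients that depend only on $\omega_j$. Adding the corresponding functions gives a forcible function $g$ and an integer $C$ with

$$\Big|g(\theta)-\sum_{j=1}^nT_j\Big|\le C\lambda^n\qquad\text{on }I(\omega_0\cdots\omega_n).\tag{8}$$

Set $f:=g+(C+1)\Pi$.

*Regrouping the sum.* Let $\theta\in I_{j_1}$, and let $\omega_0\cdots\omega_n$ with $n\ge j_1$ be an initial part of its walk. Suppose that this part fires at the indices $j_1<\dots<j_\ell$, with multipliers $\mu_1,\dots,\mu_\ell$. Put $k_i:=\mu_{i-1}j_{i-1}$ and $u_i:=\theta-\eta_{j_{i-1}}$. Only idle moves occur between two firings, so $\eta_{j_{i-1}}=\eta_{j_i-1}$. Only the first firing leaves $q_0$, and only the last one can enter $q_h$. Therefore

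$$\sum_{j=1}^nT_j=\sum_{i=2}^{\ell}\big[L_{j_i}(u_i)-L_{k_i}(u_i)\big]-T^-_{j_\ell}.\tag{9}$$

By (7) and Lemma 7(i), the $i$-th bracket is zero if $j_i=k_i$. Otherwise it is at least $R\lambda^{j_i}/2\ge R\lambda^{j_\ell}/2$.

*The machine does not halt.* If the walk has entered $q_h$, then it is not the true computation. So $j_i\ne k_i$ for some $i$, and (9) is nonnegative. If it has not entered $q_h$, note that $\theta$ and $\eta_{j_\ell}=\eta_n$ both lie in an interval of length $\alpha^n$. Lemma 7(ii) then gives $T^-_{j_\ell}\le\lambda^n$. In both cases (8) yields

$$g(\theta)\ge-(C+1)\lambda^n .$$

If the walk of $\theta$ is infinite, let $n\to\infty$ to get $f(\theta)=g(\theta)\ge0$. If it is finite, let $\omega_n$ be its last move. Then $\Pi(\theta)\ge\lambda^n$, and again $f(\theta)\ge0$.

*The machine halts.* Take the walk that fires exactly at the register values $j_1,\dots,j_\ell$ of the computation before it halts, and idles at all other indices. Let $\theta$ be its point. All brackets in (9) vanish, and $\Pi(\theta)=0$. Letting $n\to\infty$ in (8) gives $f(\theta)=-R\lambda^{j_\ell}/2<0$. By (4), $\theta$ lies in the stated interval. □

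## 7 Undecidability Theorem

Lemmas 1 and 8 now yield our main result.

**Theorem 2 (Undecidability Theorem)** *There is an acyclic network without storage, with transit times in $\{1,\sqrt2\}$ and piecewise linear capacities over $\mathbb Q(\sqrt2)$, that has an arc $e^*$ for which the following problem is $\Pi_1$-complete, and hence undecidable.*

> *Input: A time interval with rational endpoints.*
>
> *Question: Does the maximum flow value stay the same if $e^*$ is closed during this interval?*

*In particular, it is undecidable whether a given network of this kind admits a flow of a given value $d\in\mathbb Q(\sqrt2)$.*

*Proof* Apply Lemma 1 to the function $f$ of Lemma 8. The network and its maximum flow value $d$ do not depend on the input of the machine. Given an input $j_1$, compute an interval $J$ with rational endpoints such that

$$\big[\xi+\tfrac15\alpha^{j_1},\ \xi+\tfrac23\alpha^{j_1}\big]\subseteq J\subseteq I_{j_1}.$$

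Closing $e^*$ during $J+\pi$ preserves the value $d$ if and only if the machine does not halt on $j_1$. By Lemma 6, the problem is $\Pi_1$-hard.

Conversely, by Theorem 1 the value drops exactly if some cut has capacity less than $d$. The capacities are bounded and have bounded support. Approximating in measure, we may therefore assume that the sets $S_v$, $v\ne s,t$, of such a cut are finite unions of rational intervals. These cuts can be enumerated, and their capacities can be computed exactly in $K$. So the problem belongs to $\Pi_1$. □

For comparison, we record that the obstacle disappears with rational transit times or with storage. The arguments are standard; for the first one compare [15].

**Theorem 3** *For networks as in Section 2 and $d\in K$, it is decidable whether a flow of value at least $d$ exists in each of the following cases.*

*(i) There is no storage, and all transit times are rational.*

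*(ii) Arcs can only be entered and left within a given time interval $[0,T]$, $T\in K$, and every intermediate node has a constant storage capacity $U_v\in K_{>0}$ on $[0,T)$.*

*Proof* (i) Scale time so that the transit times are integers. For each $\theta\in[0,1)$, the relevant times in $\theta+\mathbb Z$ form a finite static network whose capacities are piecewise linear in $\theta$. By (1), the minimum cut capacity is the integral over $\theta$ of the static minimum cut capacity. The integrand is a minimum of finitely many piecewise linear functions, so the integral can be computed.

(ii) A minimum cut has capacity at most $\sum_e\int u_e$. Hence each of its sets $S_v\cap[0,T]$ consists of at most $1+U_v^{-1}\sum_e\int u_e$ intervals. Once the number of intervals and the type of their ends are fixed, the capacity is a semialgebraic function of the endpoints. Tarski's procedure [16] decides whether it can be less than $d$. □

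The proof of (ii) also applies without storage whenever the number of intervals is bounded. So in Theorem 2, no computable function of the input bounds the number of intervals needed for a cut of capacity less than $d$, in the cases where such a cut exists.

We turn to several commodities. Here each commodity has a source, a sink, and a demand that must be shipped within a common time horizon $[0,T]$. Conservation holds for each commodity separately, and the capacity of an arc bounds the sum of their rates.

**Corollary 1** *Feasibility of multicommodity flows over time without storage is undecidable for acyclic networks with time-independent capacities, if capacities, transit times, demands, and the time horizon are taken from $\mathbb Q(\sqrt2)$.*

*Proof* We start from an instance of Theorem 2 with demand $d$ and let further commodities use up the unwanted capacity.

Directly after the tail of any arc, we may insert a path of three arcs with transit time $0$ and large capacity. Call its middle arc *private*. Suppose that we identify a private arc of the current network with a private arc of a new acyclic network that carries a new commodity. The result is acyclic. A path can switch between the two parts only at the head of the shared arc, and it cannot come back. So each commodity stays in its own part, and the parts interact only through the shared capacity.

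First we remove the slopes. Suppose that $u_e$ is affine and not constant on $[a,b)$, with supremum $c$. Then $c-u_e$ is a positive multiple of $\theta-a$ or of $b-\theta$. Take a copy of Example 1 whose demand is its maximum flow value. After shifting and scaling, it is forced to send exactly the rate $c-u_e$ during $[a,b)$ through a private arc in $(v,w)$ or in $(v,v')$. Share this arc with a private arc in $e$, and give it capacity $c$ on $[a,b)$. We can then raise $u_e$ to $c$ on $[a,b)$ without affecting feasibility. In the end all capacities are step functions.

Next choose $T$ later than all possible arrival times, and let $M$ bound all capacities. Consider an arc $e$ and a maximal interval $[a,b)\subseteq[0,T)$ on which it has constant capacity $c$. Insert a private arc of constant capacity $c+M$ into $e$. Share it with a new commodity whose network is a path through this arc. The arc before it has transit time $a$, the arc after it has transit time $T-b$, and both have capacity $M$. The demand is $M(b-a)$. This commodity must use the private arc at rate $M$ exactly during $[a,b)$, which leaves capacity $c$ for the others. After this has been done for all arcs and intervals, every remaining capacity can be replaced by the constant $M$. □

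## 8 Conclusion and future work

The MaxFlow-MinCut Theorem holds for all real transit times, but it does not lead to a finite exact algorithm. Without storage, piecewise linear capacities and the transit times $1$ and $\sqrt2$ already make the maximum flow problem undecidable. In particular, the augmenting path method proposed in [10] cannot be turned into a procedure that always determines the value exactly for such instances.

The main remaining case is a single commodity with piecewise constant capacities and algebraic transit times. Our proof needs the slopes, because the integration in Section 4 creates the terms $a(\omega_j)(\theta-\xi_j)$ that link two distant indices of a walk. We also do not know how small the network in Theorem 2 can be made, or whether Corollary 1 remains true if storage is allowed.

## A Proof of technical lemmas

*Proof of Lemma 5* Let $\rho=\alpha^{\gamma_0}$. We use the dips for $\gamma_0$, which have the number $k=1$. By (6), there are coefficients $t_\omega=1+O(\rho)$ in $K$ for which the combination of these dips has $a=0$ and $c=-R$ on all moves. Let $f$, $F$, and $b'$ refer to this combination, and put

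$$\Pi:=f+\frac{R\rho\alpha}{1-\rho\alpha}.$$

Fix a walk $\omega_0\cdots\omega_n$. By (5) and continuity, for $0\le z\le1/\alpha$,

$$\Pi(\xi_n+\alpha^{n+1}z)=(\rho\alpha)^{n+1}G(z),\qquad G(z):=\frac R{1-\rho\alpha}+b'(\omega_n)+\int_0^z\frac{F_{n,\omega_n}(\alpha z')}{\rho}\,dz' .\tag{10}$$

The function $G$ depends only on $\omega_n$. So it is bounded independently of $n$, and $\Pi$ vanishes at every point with an infinite walk.

In the coordinate $z$ the slots have length $1$. Let $Z$ be the union of the one or two slots of the moves leaving the head of $\omega_n$. We show that $G\ge\rho/20$ outside $Z$.

We have $G(0)=R+O(1)$. Equation (3) and Lemma 3 give the following values of the derivative of $G$ around the slot of an outgoing move $\omega$ at position $p$. Here $F^\omega_{n+1,y}$ is the function of the dip of $\omega$, and $y$ is the attached element in the slot.

| Position | Derivative of $G$ |
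|---|---|
| $p-R,\dots,p-2$ | $-1+O(\rho)$ |
| $p-1$ | $-t_\omega(1-F^\omega_{n+1,y})+O(\rho)$ |
| $p+1$ | $t_\omega F^\omega_{n+1,y}+O(\rho)$ |
| $p+2,\dots,p+R$ | $1+O(\rho)$ |
| $p\pm(R+1)$ | $O(1)$ |

Everywhere else, including the remainder of length $\alpha$, the derivative is $O(\rho)$. Since $D=O(R)$ and $\rho R\to\infty$, it follows that

$$G(z)=\min\{R,\operatorname{dist}(z,Z)\}+O(\rho R).\tag{11}$$

In particular, $G=R+O(\rho R)$ at both ends of its domain.

This holds for every walk, and so also for the extension of our walk by $\omega$. Compare (10) for the two walks. At both endpoints of the slot of $\omega$ we get

$$G=\rho\alpha\big(R+O(\rho R)\big)\ge\rho/10,$$

because $\alpha R\to1/8$.

Now move away from this slot, in either direction. By the table and Lemma 3, the derivative in the direction of motion is at least $-O(\rho)$ on the neighboring slot. It is positive there outside a set of measure $O(\alpha/\rho)$. So $G$ loses at most $O(\alpha)=o(\rho)$ on that slot. On the following $R-1$ slots it increases. Thus $G\ge\rho/20$ at all points outside $Z$ within distance $R$ of $Z$. At the remaining points, (11) gives $G=R+O(\rho R)$.

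If the walk of $\theta$ is $\omega_0\cdots\omega_n$, then its coordinate $z$ lies outside $Z$. Hence $\Pi(\theta)\ge(\rho\alpha)^{n+1}\rho/20$. Multiplying $\Pi$ by $20/(\rho^2\alpha)\in K$ gives the claim. □

*Proof of Lemma 6* By [13, Chapter 14], there is a program with two counters for which the set of initial contents $(A,B)$ leading to a halt is $\Sigma_1$-complete. Each instruction increments a counter, or it tests a counter for zero, decrements it if it is positive, and branches accordingly.

Represent the contents $(A,B)$ by $j=15n$, where $n=3^A5^B7^W$ and $W\ge0$ is arbitrary. An increment multiplies $n$ by $3$ or $5$. A decrement multiplies it by $7/3$ or $7/5$. A test that finds the counter at zero multiplies it by $7$. The case that applies is determined by the instruction and by $j\bmod225$.

For each of these five factors $M$, the number $15M$ is an odd integer between $21$ and $105$. We pass from $15n$ to $15Mn$ through the register values $in$ for $i=15,17,\dots,15M$. The state remembers $i$, the factor $M$, and the next instruction. The step from $in$ to $(i+2)n$ has the multiplier $(i+2)/i\in(1,\frac32)$. We define it only for residues divisible by $i$. Let $N$ be an even common multiple of $225$ and of all odd numbers up to $105$. Then every defined step yields an integer.

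Finally, let $q_0$ be a copy of the state of the first instruction that is never entered again, and let $q_h$ be the state of the halt instruction. The scaling machine halts on the input $15\cdot3^A5^B$ exactly if the program halts on $(A,B)$. Its set of halting inputs is computably enumerable, and hence $\Sigma_1$-complete. □
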